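\documentclass[preprint]{siamltex}

\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\factor}{factor}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rh}{\widehat{\mathbb{R}}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}

\begin{document}

\title{Zolotarev's problems with repeated poles and the optimal reuse of factorizations in the FEAST eigensolver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FEAST eigensolver factorizes a few shifted matrices and solves with them many times, so its overall filter has few distinct poles of high multiplicity. We solve Zolotarev's sign approximation problem on two real intervals exactly in the class of real rational functions with at most $d$ distinct poles and degree at most $kd$, where $k$ is odd. A best approximant is a polynomial of degree $k$ in Zolotarev's function of degree $d$. For any $k$ and any constant tolerances on the two intervals, a polynomial of degree at most $k+1$ in a Moebius transform of that function does as well as any member of the class. We also find the smallest worst-case convergence factor of a filter with $m$ shifts and degree at most $km$. Finally, we bound the partial fraction coefficients of polynomials in the usual Zolotarev filter independently of the spectral gap. For real symmetric pencils, odd $k$, and shifts fixed in advance, it follows that the best worst-case approximation of a spectral projector from $m$ factorizations and $km$ solves can be computed by $m$ equally loaded processors with a single final summation. Residuals of the solves are amplified by at most $O(mk^{3/2})$.
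\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{ZOLOTAREV'S PROBLEMS WITH REPEATED POLES}{ZOLOTAREV'S PROBLEMS WITH REPEATED POLES}

\section{Introduction}

Consider the eigenproblem
\[
 A\mathbf x=\lambda B\mathbf x
\]
with Hermitian matrices $A$ and $B$, the latter positive definite, and put $M=B^{-1}A$. The FEAST method \cite{Pol09,TP14} finds the eigenpairs in an interval by applying a rational approximation of the spectral projector repeatedly to a block of vectors. G\"uttel, Polizzi, Tang, and Viaud \cite{GPTV} proposed to take this approximation from Zolotarev's best approximant of the sign function \cite{Zol77}. They showed that this makes the convergence predictable, and hence makes it easier to balance the work of parallel runs.

Zolotarev's function is optimal for its degree, that is, for the number of linear solves in one application. With a sparse direct solver, however, a factorization costs far more than a solve, and FEAST reuses each factorization in every iteration. The resources of a whole run are therefore described by two numbers. Given $m$ factorizations and a total number of solves, where should the shifts be placed, how should the solves be divided among them, and how should the results be combined? This is Zolotarev's problem with a bound on the number of \emph{distinct} poles. The classical alternation argument does not settle it, because a competitor has far fewer free parameters than the difference of two competitors has zeros.

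We show that the problem nevertheless has an exact solution. Let $E(n,d)$ be the least uniform error in approximating the sign function on two real intervals by real rational functions of degree at most $n$ with at most $d$ distinct poles. Let $\varepsilon_d$ be the error of Zolotarev's function $s_d$ of degree $d$. Our main result, Theorem~\ref{thm:main}, is that for odd $k$
\begin{equation}\label{eq:main}
 E(kd,d)=e_k(\varepsilon_d),
\end{equation}
where $e_k(\varepsilon)$ is the error of the best \emph{polynomial} approximant $p_k$ of degree $k$ to the sign function on $\pm[1-\varepsilon,1+\varepsilon]$. The optimum is attained by $p_k\circ s_d$. Thus the shifts of \cite{GPTV} remain optimal for every odd number of sweeps, and nothing is gained by giving some shifts more solves than others. For arbitrary $k$ and unequal tolerances, the same type of filter is optimal up to one extra sweep (Theorem~\ref{thm:general}). If only the convergence factor of subspace iteration matters, the optimum for every $k$ is a Chebyshev polynomial in a Zolotarev function with real poles (Theorem~\ref{thm:factor}).

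It is asked in \cite{GPTV} whether poles close to the real line magnify the errors of the linear solver. With repeated poles this is a more serious concern, since partial fraction coefficients can grow exponentially with the multiplicity. A related loss of accuracy is known in parallel rational Krylov methods \cite{BG17}. We prove that there is no such growth for polynomials in the filter of \cite{GPTV} (Theorem~\ref{thm:pf}). The optimal approximate projector can therefore be applied with no communication between the sweeps.

Filters of this composite form have been used before. Murakami \cite{Mur19} designs filters as Chebyshev polynomials in a combination of a few resolvents. Li and Yang \cite{LY17} compose two Zolotarev functions, as in \cite{NF16}, and apply the outer one by a Krylov method. Xi and Saad \cite{XS16} fit filters with repeated poles by least squares, and in \cite{KBD20} the worst-case convergence factor is optimized numerically. In approximation theory, Eremenko and Yuditskii \cite{EY07} describe $p_k$ by a conformal map, and Peherstorfer and Yuditskii \cite{PY07} treat poles prescribed at $0$ and $\infty$. To our knowledge, optimality over all positions and multiplicities of the poles has not been proved before. Our proof uses the coordinate of \cite{EY07} and the link between Zolotarev problems and condensers \cite{Gon69}. Its central step is a discrete form of Dubinin's dissymmetrization \cite{Dub14}, applied to the sheets of a competing rational function.

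Section~\ref{sec:cost} fixes the cost model and recalls the classical facts that we need. In Section~\ref{sec:equi} we determine the Riemann surface of an optimal filter, and in Section~\ref{sec:opt} we compare it with that of a polynomial and prove \eqref{eq:main}. Section~\ref{sec:factor} treats the convergence factor. Section~\ref{sec:load} deals with load balancing, communication, and inexact solves.

\section{Rational filters and their cost}\label{sec:cost}

Write $\Rh$ and $\Ch$ for the extended real line and plane. As in \cite{GPTV}, we fix a gap parameter $0<G<1$ and set
\[
 \Sigma_+=[-G,G],\qquad \Sigma_-=\{x\in\Rh:|x|\ge G^{-1}\},\qquad \Sigma=\Sigma_-\cup\Sigma_+ .
\]
Any two disjoint closed intervals can be brought to this form by a real Moebius transformation. All intervals in this paper have positive length. Let $\Rc(n,d)$ be the set of rational functions with real coefficients, degree at most $n$, and at most $d$ distinct poles in $\Ch$. With $\sigma=\pm1$ on $\Sigma_\pm$ we define
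\[
 E(n,d)=\inf_{r\in\Rc(n,d)}\ \max_{x\in\Sigma}|r(x)-\sigma(x)| .
\]
If the spectrum of $M$ lies in $\Sigma$, then $(I+\sigma(M))/2$ is the spectral projector for $\Sigma_+$. The worst-case error of $(I+r(M))/2$ in the norm $\|\mathbf y\|_B=(\mathbf y^*B\mathbf y)^{1/2}$ is half the maximum above.

To see what $E(n,d)$ measures, let $A$, $B$, and $\mathbf y$ be real. Consider a scheme that starts from $\mathbf y$ and uses fixed linear combinations, complex conjugation, and $K$ solves $\mathbf v\mapsto(M-\xi_iI)^{-1}\mathbf v$ with at most $m$ distinct shifts $\xi_i$. A product with $M$ needs a factorization of $B$ and counts as a solve with shift $\infty$. By induction, every computed vector is $r(M)\mathbf y$ for a rational function $r$ whose poles, with multiplicity, are among $\xi_1,\overline{\xi_1},\ldots,\xi_K,\overline{\xi_K}$. Taking the real part does not increase the error on $\Sigma$. Hence no such scheme approximates $\sigma$ with an error below $E(2K,2m)$.

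\subsection{Zolotarev functions}

For $0<\varepsilon<1$ let $X_\pm(\varepsilon)=\pm[1-\varepsilon,1+\varepsilon]$. We use the following facts from Zolotarev's construction \cite[Chapter~9]{Akh90}. For each $d\ge1$ there are a real rational function $s_d$ of degree $d$ and a number $\varepsilon_d\in(0,1)$ such that $\Sigma_\pm$ consists of $d$ consecutive intervals, each mapped monotonically by $s_d$ onto $X_\pm(\varepsilon_d)$. Counting critical points and preimages shows that all critical points of $s_d$ lie in $\Sigma$ and that
\begin{equation}\label{eq:preim}
 s_d^{-1}(X_\pm(\varepsilon_d))=\Sigma_\pm .
\end{equation}
For $d=2m$ we take the version with nonreal poles on the unit circle. Then $(1+s_{2m})/2$ is the filter $r_m^{(Z)}$ of \cite{GPTV}, and $s_{2m}(\Rh)=[-1-\varepsilon_{2m},1+\varepsilon_{2m}]$.

\subsection{Condensers}

Let $D(\varphi)=\iint|\nabla\varphi|^2$ be the Dirichlet integral, which is invariant under conformal and anticonformal changes of variable. For disjoint closed intervals $J_-,J_+\subset\Rh$, the \emph{potential} of $(J_-,J_+)$ is the continuous function $\varphi$ on $\Ch$ that equals $\pm1$ on $J_\pm$ and is harmonic elsewhere. It satisfies $\varphi(\overline z)=\varphi(z)$. We put $\capa(J_-,J_+)=D(\varphi)$, which is four times the usual capacity. The following properties are standard; see, e.g., \cite{Dub14}.

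\medskip
\begin{enumerate}
\item[(C1)] Dirichlet's principle holds: $\capa(J_-,J_+)\le D(\Psi)$ for every bounded function $\Psi$ that is smooth off finitely many analytic arcs and, outside a finite set, is continuous and equal to $\pm1$ on $J_\pm$.
\item[(C2)] The capacity of $([x_1,x_2],[x_3,x_4])$ is a strictly increasing function of the cross-ratio
\[
 \frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)} .
\]
Hence, if $\capa(J_-,J_+)\le\capa(K_-,K_+)$, some real Moebius transformation maps $J_\pm$ into $K_\pm$.
\item[(C3)] Passing to full preimages under a rational function of degree $d$ multiplies the capacity by $d$.
\end{enumerate}
\medskip

The pair $(X_-(\varepsilon),X_+(\varepsilon))$ has cross-ratio $\varepsilon^2$, so its capacity $C(\varepsilon)$ increases strictly with $\varepsilon$. The pair $([0,\varepsilon^2],[1,\infty])$ has the same cross-ratio. Applying (C3) to \eqref{eq:preim} and to the map $w\mapsto\varepsilon^2w^2$ gives
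\begin{equation}\label{eq:cap}
 \capa(\Sigma_-,\Sigma_+)=d\,C(\varepsilon_d),\qquad
 \capa\big([-1,1],\{w\in\Rh:|w|\ge\varepsilon^{-1}\}\big)=2\,C(\varepsilon).
\end{equation}

\section{Equioscillating filters with repeated poles}\label{sec:equi}

Let $J_\pm=[f_\pm-\tau_\pm,f_\pm+\tau_\pm]$ be disjoint real intervals, with $J_-$ to the left of $J_+$. They describe target values $f_\pm$ and tolerances $\tau_\pm$. We call a real rational function $r$ \emph{equioscillating for $J_\pm$} if
\begin{itemize}
\item $r(\Sigma_\pm)\subset J_\pm$;
\item every critical point of $r$ that is not a pole is simple and interior to $\Sigma$;
\item these critical points and the four endpoints of $\Sigma$ are mapped to endpoints of $J_\pm$.
\end{itemize}
The critical points then divide $\Sigma_\pm$ into $q_\pm$ intervals, each mapped monotonically onto $J_\pm$. If $r$ has degree $\nu$ and $\delta$ distinct poles, then $\nu-\delta$ of its $2\nu-2$ critical points, counted with multiplicity, are at the poles. Therefore
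\begin{equation}\label{eq:laps}
 q_-+q_+=\nu+\delta .
\end{equation}

\begin{lemma}\label{lem:equi}
Let $f=f_\pm$ and $\tau=\tau_\pm$ on $\Sigma_\pm$, and suppose that some member of $\Rc(n,d)$ maps $\Sigma_\pm$ into $J_\pm$. Then $\max_\Sigma|r-f|/\tau$ has a minimum $\lambda\in(0,1]$ over $r\in\Rc(n,d)$. Every minimizer is equioscillating for the intervals $[f_\pm-\lambda\tau_\pm,f_\pm+\lambda\tau_\pm]$.
\end{lemma}

\begin{proof}
After a real Moebius change of variable, $\Sigma$ is bounded. Take a minimizing sequence $P_i/Q_i$ in lowest terms and of constant degree, with $\max_\Sigma|Q_i|=1$. The $P_i$ are bounded on $\Sigma$, so along a subsequence $P_i\to P$ and $Q_i\to Q\ne0$. Regard these polynomials as binary forms of that degree. The zeros of $Q_i$ in $\Ch$ are then the poles of $P_i/Q_i$, and they converge to the zeros of $Q$. Hence $P/Q\in\Rc(n,d)$. It satisfies the limiting error bound off the zeros of $Q$, and so on all of $\Sigma$. The minimum is therefore attained. It is positive because a rational function cannot equal two different constants on two intervals.

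Let $r$ be a minimizer. It is not constant, since $J_-$ and $J_+$ are disjoint. We may assume that $\infty$ is neither in $\Sigma$ nor a pole. Let $z_1,\ldots,z_\delta$ be the poles, with orders $\nu_j$ summing to $\nu$, and let
\[
 h(z)=H(z)\Big/\prod_{j=1}^{\delta}(z-z_j)^{\nu_j+1},
\]
where $H$ is any real polynomial of degree at most $\nu+\delta$. There is a curve $r_t$ in $\Rc(n,d)$ with $r_t=r+th+O(t^2)$ uniformly on $\Sigma$. Indeed, if $a_j(z-z_j)^{-\nu_j}$ and $b_j(z-z_j)^{-\nu_j-1}$ are the top terms in the partial fraction expansions of $r$ and $h$, move $z_j$ with velocity $b_j/(\nu_ja_j)$. The remaining terms of $h$ are matched by varying the coefficients of $r$. Both operations preserve conjugate symmetry.

If $|r-f|/\tau$ attained its maximum at no more than $\nu+\delta+1$ points, we could choose $h=f-r$ at those points. Then $r_t$ would be better than $r$ for small $t>0$. So there are at least $\nu+\delta+2$ such points. At most four are endpoints of $\Sigma$, and the others are critical points. But $r$ has only $\nu+\delta-2$ critical points away from the poles, counted with multiplicity. All these counts are thus equalities, which is the assertion.
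\end{proof}

Equioscillation does not determine the minimizer, since the multiplicities and their arrangement are still free. The next lemma describes all the possibilities.

Fix a vertical line $\Lambda\subset\mathbb C$ between $J_-$ and $J_+$, and let $H_\pm\supset J_\pm$ be the open half-planes that it bounds. Consider the half-cylinders and maps
\[
 Z_\pm=\{\zeta=u+iv:v>0\}/2\pi q_\pm\mathbb Z,\qquad W_\pm(\zeta)=f_\pm\mp\tau_\pm\cos\zeta .
\]
The map $W_\pm$ is a $q_\pm$-fold unbranched covering of $\mathbb C\setminus J_\pm$. The preimage of $H_\mp\cup\Lambda$ has $q_\pm$ components, each mapped bijectively, which we call \emph{tongues}. They are the translates by multiples of $2\pi$ of a set $\{|u|<\pi/2,\ \cos u\cosh v\ge c\}$ with $c>1$. We call these multiples the \emph{centres} of the tongues.

\begin{lemma}\label{lem:surface}
Let $r$ be equioscillating for $J_\pm$, with $\delta$ distinct poles. Then $\Ch$ with $\Sigma$ and the poles removed is the disjoint union of two domains $\Omega_\pm$ and $\delta$ analytic arcs, and $\Omega_\pm\cup\Sigma_\pm$ is a neighbourhood of $\Sigma_\pm$. There are conformal bijections $\zeta_\pm$ from $\Omega_\pm$ onto $Z_\pm$ with $\delta$ tongues removed, such that $r=W_\pm\circ\zeta_\pm$. Each of the arcs corresponds to the boundary of one removed tongue in $Z_-$ and of one in $Z_+$.
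\end{lemma}

\begin{proof}
Let $\nu$ be the degree of $r$. There is no critical value on $\Lambda$, so $r^{-1}(\Lambda)$ consists of $\nu$ disjoint arcs, which we call edges. Call the components of $r^{-1}(H_+)$ positive faces and those of $r^{-1}(H_-)$ negative faces. Each edge borders one face of each sign, and a face on which $r$ has degree $q$ borders $q$ edges. Let $F_\pm$ be the face containing $\Sigma_\pm$. Every other face is free of critical points, so it is mapped conformally onto its half-plane. We call such a face a lobe.

The degree $q$ of $r$ on $F_+$ is at least $q_+$, and $F_+$ contains $q_+-1$ critical points. By the Riemann--Hurwitz formula its Euler characteristic is $q-q_++1$. This cannot exceed $1$, so $q=q_+$. It follows that $F_+\cap r^{-1}(J_+)=\Sigma_+$. Thus $r$ is a connected $q_+$-fold unbranched covering from $F_+\setminus\Sigma_+$ onto the annulus $H_+\setminus J_+$. Such a covering is unique up to isomorphism. We obtain a conformal bijection $\zeta_+$ from $F_+\setminus\Sigma_+$ onto $Z_+$ with all tongues removed, with $r=W_+\circ\zeta_+$. The edges of $F_+$ correspond to the boundaries of the tongues. If the face beyond an edge is a lobe, then $\zeta_+$ extends across the edge and maps the lobe onto the interior of the tongue, because both are conformal copies of $H_-$. Let $\Omega_+$ be the domain of $\zeta_+$ after all these extensions. Define $\Omega_-$ and $\zeta_-$ in the same way.

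Two lobes cannot share an edge. Otherwise $r$ would have a single-valued inverse branch on $\mathbb C$, which forces $\nu=1$, and then there are no lobes. So each of the $\nu-q_-$ negative lobes borders $F_+$, and each positive lobe borders $F_-$. By \eqref{eq:laps}, the number of edges common to $F_+$ and $F_-$ is $q_+-(\nu-q_-)=\delta$. These are the required arcs.
\end{proof}

\section{Optimality of the Zolotarev poles}\label{sec:opt}

The removed tongues may be spaced unevenly. We will nevertheless cover the surface of $r$ continuously with pieces taken from $d$ copies of the surface of one polynomial. The following discrete version of Dubinin's dissymmetrization \cite{Dub14} does the bookkeeping. A \emph{path} of length $2\ell$ and height at most $a$ is a continuous function $[0,2\ell]\to[0,a]$ that vanishes at both ends and has constant slope $1$ or $-1$ between consecutive integers. We call $[j,j+1]$ \emph{level} $j$.

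\begin{lemma}\label{lem:fold}
Let $a,\ell_1,\ldots,\ell_s$ be positive integers. Let $N_0,\ldots,N_{a-1}\ge s$ be integers with $\sum_jN_j\ge\sum_i\ell_i$. Then there are paths of lengths $2\ell_1,\ldots,2\ell_s$ and height at most $a$ that together traverse each level $j$ at most $2N_j$ times.
\end{lemma}

\begin{proof}
Begin with paths that rise to $\min(\ell_i,a)$ and descend again. They traverse each level at most $2s$ times. A path that is still too short visits every integer in $[0,a]$, so it can be lengthened by a detour $j\to j+1\to j$ at any level $j$. As long as some path is too short, the total length is less than $2\sum_jN_j$. Some level $j$ has then been traversed at most $2N_j-2$ times, and we put the next detour there.
\end{proof}

\begin{proposition}\label{prop:compare}
Let $k,d\ge1$ and let $r\in\Rc(kd,d)$ be equioscillating for $J_\pm$. Then there are a real polynomial $p$ of degree at most $k+1$ and disjoint compact real intervals $K_\pm$ such that $p(K_\pm)=J_\pm$ and
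\begin{equation}\label{eq:compare}
 \capa(\Sigma_-,\Sigma_+)\le d\,\capa(K_-,K_+).
\end{equation}
If $k$ is odd and $J_-=-J_+$, then $p$ can be taken odd and of degree $k$, with $K_+=-K_-\subset(0,\infty)$ and with $p$ increasing between $K_-$ and $K_+$.
\end{proposition}

\begin{proof}
Let $\nu$, $\delta$, and $q_\pm$ be as in Section~\ref{sec:equi}. Let $a_-,a_+$ be positive integers, to be chosen in Step~4. The \emph{inner} endpoint of $J_\pm$ is the one nearer to $\Lambda$, and the other is the \emph{outer} endpoint.

\smallskip
\emph{Step 1: The polynomial.}
We use a theorem of Davis \cite{Dav57}. If the successive differences of the real numbers $y_1,\ldots,y_N$, $N\ge2$, are nonzero and alternate in sign, then some real polynomial of degree $N+1$ has $N$ distinct real critical points at which it takes these values in order. It is unique up to an increasing affine change of variable.

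Hence there is a real polynomial $p$ of degree $a_-+a_+-1$ with critical points
\[
 x_{1-a_-}<\cdots<x_{-1}<x_1<\cdots<x_{a_+-1}
\]
such that $p(x_{\pm j})$ is the outer endpoint of $J_\pm$ for odd $j$ and the inner endpoint for even $j$. These points divide $\mathbb R$ into intervals $L_j$, $1-a_-\le j\le a_+-1$, numbered from left to right. The polynomial increases on $L_0$, and $p(L_0)\supset J_-\cup J_+$. When the degree is one or two, such a $p$ exists trivially. Let $K_\pm$ be the union of the sets $\overline{L_{\pm j}}\cap p^{-1}(J_\pm)$ for $0\le j<a_\pm$. These are disjoint compact intervals with $p(K_\pm)=J_\pm$. If $J_-=-J_+$ and $a_-=a_+$, then $-p(-x)$ has the same sequence of critical values and the same leading coefficient as $p$. By uniqueness, $p$ is then odd after a translation.

\smallskip
\emph{Step 2: Its potential, sheet by sheet.}
From each critical point, one curve on which $p$ is real enters the upper half-plane. It cannot return to the real axis, as $\Im p$ would then vanish on the boundary of a bounded domain. It therefore meets no further critical point and runs to infinity. The polynomial maps it bijectively onto a real ray starting at the critical value. The ray points to the right for a local maximum and to the left for a local minimum. These curves and their conjugates cut the plane into regions, one for each $L_j$.

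Let $g_j$ be the branch of $p^{-1}$ on the closed upper half-plane that inverts $p$ on $L_j$. It maps the open half-plane into the region of $L_j$, so the $g_j$ are all the branches of $p^{-1}$, each occurring once. Let $\varphi$ be the potential of $(K_-,K_+)$. Define continuous functions $\varphi_j$ on $\mathbb C$ by
\[
 \varphi_j(w)=\varphi_j(\overline w)=\varphi(g_j(w)),\qquad \Im w\ge0 .
\]
Then $\varphi_{\pm j}=\pm1$ on $J_\pm$ for $j\ge0$, and
\begin{equation}\label{eq:sum}
 \sum_jD(\varphi_j)=\capa(K_-,K_+).
\end{equation}
For $j\ge1$, the branches $g_{\pm(j-1)}$ and $g_{\pm j}$ map the ray belonging to $x_{\pm j}$ onto the curve from $x_{\pm j}$ or onto its conjugate. So $\varphi_{\pm(j-1)}=\varphi_{\pm j}$ on this ray, which is $\{W_\pm(j\pi+iv):v\ge0\}$. Consequently
\[
 \Phi_\pm(u+iv)=\varphi_{\pm j}(W_\pm(u+iv)),\qquad j\pi\le u\le(j+1)\pi,\quad 0\le j<a_\pm,
\]
defines a continuous function on the half-strip $0\le u\le a_\pm\pi$, $v\ge0$. It equals $\pm1$ for $v=0$. Since $W_\pm$ maps the $j$th substrip conformally onto a half-plane, the Dirichlet integral of $\Phi_\pm$ over that substrip is $D(\varphi_{\pm j})/2$.

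\smallskip
\emph{Step 3: A test function for $\Sigma$.}
The centres of the $\delta$ removed tongues in Lemma~\ref{lem:surface} divide the circle $\mathbb R/2\pi q_\pm\mathbb Z$ into arcs of lengths $2\pi\ell_i^\pm$. Here the $\ell_i^\pm$ are positive integers with sum $q_\pm$. On each arc place a path of height at most $a_\pm$, with both axes scaled by $\pi$. This gives a continuous function $\psi_\pm$ on the circle. Define
\[
 \Psi(z)=\Phi_\pm(\psi_\pm(u)+iv)\quad\text{for } z\in\Omega_\pm,\quad \zeta_\pm(z)=u+iv .
\]
As $z\to\Sigma_\pm$ we have $v\to0$, so $\Psi$ extends continuously with the value $\pm1$ on $\Sigma_\pm$. If $u_0$ is the centre of a removed tongue, then $\psi_\pm(u)=|u-u_0|$ for $|u-u_0|\le\pi$. Since $u_0\in2\pi\mathbb Z$ and $\varphi_0(\overline w)=\varphi_0(w)$, we have $\Psi=\varphi_0\circ r$ there. This holds on both sides of each of the $\delta$ arcs between $\Omega_-$ and $\Omega_+$. So $\Psi$ extends continuously across them and is admissible in (C1).

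Suppose that $\psi_\pm$ traverses level $j$ exactly $2t_j^\pm$ times. Each traversal contributes $D(\varphi_{\pm j})/2$ to the Dirichlet integral over the full half-cylinder $Z_\pm$. A removed tongue in $Z_\pm$ accounts for the integral of $|\nabla\varphi_0|^2$ over $H_\mp$. The $2\delta$ removed tongues therefore account for $\delta D(\varphi_0)$ in total, and
\begin{equation}\label{eq:energy}
 D(\Psi)=(t_0^-+t_0^+-\delta)D(\varphi_0)
 +\sum_{j=1}^{a_--1}t_j^-D(\varphi_{-j})+\sum_{j=1}^{a_+-1}t_j^+D(\varphi_{j}).
\end{equation}
By (C1) and \eqref{eq:sum}, it remains to choose $a_\pm$ and the paths so that $D(\Psi)\le d\sum_jD(\varphi_j)$.

\smallskip
\emph{Step 4: The choice of paths.}
Suppose first that $k$ is odd and $J_-=-J_+$. Take $a_-=a_+=(k+1)/2$. Then $p$ and $\varphi$ are odd, and $D(\varphi_{-j})=D(\varphi_j)$. Apply Lemma~\ref{lem:fold} to all $2\delta$ arcs together, with $N_0=d+\delta$ and $N_j=2d$ for $j\ge1$. This is allowed because $\delta\le d$ and, by \eqref{eq:laps},
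\[
 \sum_jN_j=kd+\delta\ge\nu+\delta=q_-+q_+ .
\]
We get $t_0^-+t_0^+-\delta\le d$ and $t_j^-+t_j^+\le2d$, so \eqref{eq:energy} gives the required bound.

In the general case, the nonnegative integers $q_\pm-\delta$ have sum $\nu-\delta\le(d-\delta)+(k-1)d$. We can therefore write $q_\pm-\delta=\alpha_\pm+\beta_\pm$ with nonnegative integers satisfying
\[
 \alpha_-+\alpha_+\le d-\delta,\qquad \beta_-+\beta_+\le(k-1)d .
\]
Take $a_\pm=1+\lceil\beta_\pm/d\rceil$, so that $a_-+a_+-1\le k+1$. Apply Lemma~\ref{lem:fold} on each side separately, with $N_0=\delta+\alpha_\pm$ and $N_j=d$ for $j\ge1$. These numbers sum to at least $q_\pm$. Every coefficient in \eqref{eq:energy} is then at most $d$.
\end{proof}

Let $e_k(\varepsilon)$ be the least uniform error in approximating $\pm1$ on $X_\pm(\varepsilon)$ by polynomials of degree at most $k$. The best approximant is unique.

\begin{theorem}\label{thm:main}
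Let $0<G<1$ and $d\ge1$, and let $k\ge1$ be odd. Let $p_k$ be the best polynomial approximant of degree at most $k$ to $\pm1$ on $X_\pm(\varepsilon_d)$. Then $p_k\circ s_d$ is a best approximant to $\sigma$ on $\Sigma$ among all real rational functions of degree at most $kd$ with at most $d$ distinct poles. That is,
\[
 E(kd,d)=e_k(\varepsilon_d).
\]
Moreover, $|p_k|\le1+e_k(\varepsilon_d)$ on $[-1-\varepsilon_d,1+\varepsilon_d]$.
\end{theorem}

\begin{proof}
Put $E=E(kd,d)$. Since $p_k\circ s_d\in\Rc(kd,d)$, we have $E\le e_k(\varepsilon_d)\le\varepsilon_d<1$. By Lemma~\ref{lem:equi}, some $r\in\Rc(kd,d)$ is equioscillating for $X_\pm(E)$. Let $p$ be the odd polynomial of degree $k$ from Proposition~\ref{prop:compare}. After scaling its variable, $K_\pm=X_\pm(\eta)$ for some $\eta\in(0,1)$. By \eqref{eq:cap} and \eqref{eq:compare} we have $C(\varepsilon_d)\le C(\eta)$, and so $\varepsilon_d\le\eta$. Thus $p$ maps $X_\pm(\varepsilon_d)$ into $X_\pm(E)$, which gives $e_k(\varepsilon_d)\le E$. By uniqueness $p=p_k$. The last assertion holds because $p$ is monotone between $K_-$ and $K_+$.
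\end{proof}

An eigensolver usually needs a much smaller tolerance outside the search interval than inside it. Polynomials in Zolotarev functions also cover this case, at the price of at most one more sweep.

\begin{theorem}\label{thm:general}
Let $k,d\ge1$ and let $J_\pm$ be disjoint compact real intervals. If some $r\in\Rc(kd,d)$ maps $\Sigma_\pm$ into $J_\pm$, then so does $p\circ\mu\circ s_d$ for some real polynomial $p$ of degree at most $k+1$ and some real Moebius transformation $\mu$. For even $d$ one can choose $\mu$ so that $\mu\circ s_d$ has no pole on $\Rh$.
\end{theorem}

\begin{proof}
After a change of sign, $J_-$ lies to the left of $J_+$. Lemma~\ref{lem:equi}, Proposition~\ref{prop:compare}, and \eqref{eq:cap} give $p$ and $K_\pm$ with $p(K_\pm)\subset J_\pm$ and $C(\varepsilon_d)\le\capa(K_-,K_+)$. By (C2), some $\mu$ maps $X_\pm(\varepsilon_d)$ into $K_\pm$. Its pole lies in one of the two gaps between $X_-(\varepsilon_d)$ and $X_+(\varepsilon_d)$ in $\Rh$. The map $w\mapsto(1-\varepsilon_d^2)/w$ preserves both intervals and exchanges the gaps. So we may assume that the pole lies outside $[-1-\varepsilon_d,1+\varepsilon_d]$, which for even $d$ is $s_d(\Rh)$.
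\end{proof}

Theorem~\ref{thm:main} gives the trade-off between factorizations and solves in explicit form.

\begin{corollary}\label{cor:rate}
For odd $k$ we have $E(kd,d)\le\varepsilon_d^{(k+1)/2}$. For fixed $G$ and $d$,
\[
 E(kd,d)\sim\sqrt{\frac{8}{\pi k(1-\varepsilon_d^2)}}\;\varepsilon_d^{(k+1)/2}\quad(k\to\infty,\ k\text{ odd}),
 \qquad \lim_{n\to\infty}E(n,d)^{1/n}=\varepsilon_d^{1/(2d)} .
\]
\end{corollary}

\begin{proof}
Write $k=2j-1$ and $\varepsilon=\varepsilon_d$. Let $S(t)$ be the Taylor polynomial of degree $j-1$ of $(1-t)^{-1/2}$. Its coefficients are positive and decreasing, so those of $S^2$ equal $1$ up to degree $j-1$ and then decrease. Hence $1-(1-t)S(t)^2$ has nonnegative coefficients with sum $1$, and no terms of degree below $j$. On the circle $|t|=\varepsilon$ its modulus is at most $\varepsilon^j$. On this circle $x=|1-t|$ ranges over $X_+(\varepsilon)$, and $|S(t)|^2$ is a polynomial of degree $j-1$ in $x^2$. The odd polynomial $x|S(t)|^2=|(1-t)S(t)^2|$ thus shows that $e_k(\varepsilon)\le\varepsilon^j$.

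By \cite{EY07}, the error of the best polynomial approximant of degree $2l+1$ to the sign function on $[-1,-a]\cup[a,1]$ is asymptotic to
\[
 \frac{1-a}{\sqrt{\pi al}}\left(\frac{1-a}{1+a}\right)^{l}\qquad(l\to\infty).
\]
Substituting $a=(1-\varepsilon)/(1+\varepsilon)$ and $l=(k-1)/2$ gives the asymptotic formula. The limit follows because $E(n,d)$ is nonincreasing in $n$.
\end{proof}

For example, the experiments in \cite{GPTV} use $G=999/1001$, and $m=8$ gives $\varepsilon_{16}\approx0.0222$. With these eight factorizations and $k=15$, Corollary~\ref{cor:rate} bounds the error of the projector by about $3\cdot10^{-14}$. According to the error estimate in \cite[Section~4]{GPTV}, a Zolotarev rule with simple poles needs about $49$ factorizations for the same accuracy.

\begin{remark}\label{rem:krylov}
The lower bound also applies when the coefficients depend on the data, as in rational Krylov methods, provided that the shifts and their multiplicities are fixed in advance. Let $V\subset\Rc(n,d)$ be the linear space with these poles, and let $e$ be the error function of the best approximant to $\sigma$ from $V$. By the characterization of best uniform approximation, there are extreme points $x_i$ of $e$ and weights $\theta_i>0$ with sum $1$ such that $\sum_i\theta_ie(x_i)h(x_i)=0$ for all $h\in V$. Take $B=I$, $A=\operatorname{diag}(x_i)$, and $\mathbf y=(\sqrt{\theta_i})$, passing to a limit if some $x_i=\infty$. The distance from $\sigma(M)\mathbf y$ to the span of $\{h(M)\mathbf y:h\in V\}$ is then $\max_\Sigma|e|\ge E(n,d)$.
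\end{remark}

\section{The optimal convergence factor}\label{sec:factor}

Subspace iteration only needs the filter to be large on $\Sigma_+$. The quantity used in \cite{GPTV} to compare filters is accordingly
\[
 \factor(r)=\frac{\max_{\Sigma_-}|r|}{\min_{\Sigma_+}|r|} .
\]
We now minimize it over a whole run. Complex coefficients and poles in $\Sigma_+$ are allowed, and $T_k$ denotes the Chebyshev polynomial of degree $k$. The case $k=1$ is Zolotarev's third problem.

\begin{theorem}\label{thm:factor}
Let $k,m\ge1$. Let $r\ne0$ be a rational function of degree at most $km$ whose poles lie among $m$ points of $\Ch$ and their conjugates. Then
\[
 \factor(r)\ge\frac1{T_k(1/\varepsilon_{2m})} .
\]
Equality holds for $r=T_k\circ\mu\circ s_m$ with a suitable real Moebius transformation $\mu$. This function has $m$ real poles of order $k$ in $\Sigma_+$.
\end{theorem}

\begin{proof}
By \eqref{eq:cap}, $C(\varepsilon_m)=2C(\varepsilon_{2m})$ is also the capacity of the pair formed by $[-1,1]$ and $\{w\in\Rh:|w|\ge1/\varepsilon_{2m}\}$. By (C2), some $\mu$ maps $X_-(\varepsilon_m)$ onto the first set and $X_+(\varepsilon_m)$ onto the second. This proves the statements about equality.

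For the lower bound, we may assume that $r$ has degree $n\ge1$ and that $\max_{\Sigma_-}|r|=1$. Let $\xi_1,\ldots,\xi_n$ be its poles with multiplicity, and let $g$ be the Green function of $\Ch\setminus\Sigma_-$. We start from the classical estimate
\begin{equation}\label{eq:markov}
 |r(x)|\le\cosh\sum_{i=1}^ng(x,\xi_i),\qquad x\in\Sigma_+ .
\end{equation}
To recall its proof, let $b_i$ map $\Ch\setminus\Sigma_-$ conformally onto the unit disk with $b_i(\xi_i)=0$, and put $b(z)=\prod_ib_i(z)\overline{b_i(\overline z)}$. Then $Q=(b+1/b)/2$ is a real rational function with poles $\xi_i,\overline{\xi_i}$, and it takes the values $\pm1$ alternately at $2n+1$ points of $\Sigma_-$. The real rational function $F(z)=2r(z)\overline{r(\overline z)}-1$ has its poles among those of $Q$, and $|F|\le1$ on $\Sigma_-$. For real $|\theta|<1$, the function $Q-\theta F$ has degree at most $2n$ and has $2n$ zeros in $\Sigma_-$, so it has no others. Hence $|F|\le|Q|=\cosh(2\sum_ig(\cdot,\xi_i))$ on $\Sigma_+$, and \eqref{eq:markov} follows.

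In the hyperbolic metric of $\Ch\setminus\Sigma_-$, the Green function decreases with distance and $\Sigma_+$ is a geodesic segment. Replacing a pole by its nearest point in $\Sigma_+$ does not increase its distance from any point of $\Sigma_+$, and conjugate poles have the same nearest point. So on $\Sigma_+$ the sum in \eqref{eq:markov} is at most
\[
 U(x)=\sum_{j=1}^s\ell_j\,g(x,y_j),
\]
with $s\le m$ points $y_1>\cdots>y_s$ in $\Sigma_+$ and positive integers $\ell_j$ of sum $n$. Put $t=\min_{\Sigma_+}U>0$ and $\lambda=\cosh(t/k)$. Then $\min_{\Sigma_+}|r|\le\cosh t=T_k(\lambda)$, and it suffices to show that $\lambda\le1/\varepsilon_{2m}$.

Let $\zeta=u+iv$ be holomorphic in the upper half-plane with $v=U$. On $\Sigma_-$ we have $v=0$. By symmetry, $u$ is constant on each component of $(-1/G,1/G)\setminus\{y_1,\ldots,y_s\}$. Near $y_j$, the function $\zeta+i\ell_j\log(z-y_j)$ is holomorphic. We may therefore take the constant values of $u$, from right to left, to be $u_j=\pi(\ell_1+\cdots+\ell_j)$, $0\le j\le s$. By the argument principle, $\zeta$ maps into the half-strip $0<u<\pi n$, $v>0$, and takes each value off the lines $u=u_j$ exactly once. The points of $\Sigma_+$ other than the $y_j$ are mapped to these lines, at heights $v\ge t$.

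Apply Lemma~\ref{lem:fold} with $a=k$ and all $N_j=m$. Scale both axes by $\pi/2$ and join the paths. This gives $\psi:[0,\pi n]\to[0,k\pi/2]$ with $\psi(u_j)=0$ for all $j$. Let $\varphi$ be the potential of $([-1,1],\{w\in\Rh:|w|\ge\lambda\})$, and define
\[
 \Psi(z)=\Psi(\overline z)=\varphi\Big(\cos\frac{\psi(u)+iv}{k}\Big),\qquad \Im z\ge0 .
\]
Then $\Psi=\pm1$ on $\Sigma_\pm$. The map $\zeta\mapsto\cos(\zeta/k)$ takes the half-strip $0<u<k\pi/2$, $v>0$ conformally onto a quadrant, which carries a quarter of $D(\varphi)$. Each level is traversed at most $2m$ times in each of the two half-planes, so $D(\Psi)\le mD(\varphi)$. By (C1) and \eqref{eq:cap},
\[
 2m\,C(\varepsilon_{2m})=\capa(\Sigma_-,\Sigma_+)\le mD(\varphi)=2m\,C(1/\lambda).
\]
Hence $\varepsilon_{2m}\le1/\lambda$.
\end{proof}

With $\varepsilon=\varepsilon_{2m}$, running $k$ iterations with $r_m^{(Z)}$ gives the factor $(\varepsilon/(2-\varepsilon))^k$ at degree $2km$. For small $\varepsilon$, the filter of Theorem~\ref{thm:factor} gives about $2(\varepsilon/2)^k$ at half that degree, using real shifts. It is unbounded on the search interval, however, and the next section does not apply to it.

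\section{Load balancing without communication}\label{sec:load}

Evaluating $p(s(M))\mathbf y$ by a recurrence requires a sum over all processors after each application of $s(M)$. A partial fraction expansion avoids this. If $s$ has simple nonreal poles $z_1,\ldots,z_{2m}$ and $\deg p\le k$, then
\begin{equation}\label{eq:pf}
 p(s(z))=a_0+\sum_{j=1}^{2m}\sum_{l=1}^ka_{jl}\,c_j(z)^l,\qquad c_j(z)=\frac{z-\overline{z_j}}{z-z_j} .
\end{equation}
The matrices $c_j(M)=I+(z_j-\overline{z_j})(M-z_jI)^{-1}$ are unitary in the $B$-inner product, and each inner sum needs only one factorization.

For general functions with these poles, such an expansion suffers from severe cancellation. If $z_1$ and $z_2$ lie in the same half-plane, then $(c_1c_2)^k$ has modulus $1$ on the real line. Yet its coefficient of $c_1^k$ is $c_2(z_1)^k$, which grows exponentially. The next theorem rules this out for polynomials in $s_{2m}$ and, for even $d$, in the functions $\mu\circ s_d$ of Theorem~\ref{thm:general}.

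\begin{theorem}\label{thm:pf}
Let $s$ be a real rational function of degree $2m$ with no pole on $\Rh$ and with all critical points on $\Rh$. Then for every polynomial $p$ of degree at most $k$ the coefficients in \eqref{eq:pf} satisfy
\[
 \sum_{l=1}^kl\,|a_{jl}|\le\frac{k^{3/2}}{\sqrt2}\,\max_{\Rh}|p\circ s|,\qquad j=1,\ldots,2m .
\]
\end{theorem}

\begin{proof}
After an affine change of $s$ we have $s(\Rh)=[-1,1]$. This interval contains all critical values. So the poles are simple, and $s$ has an inverse branch on $\Ch\setminus[-1,1]$ that takes $\infty$ to $z_j$. The image of this branch avoids $\Rh$. It therefore lies in the half-plane containing $z_j$, where $\omega=1/c_j(z)$ satisfies $|\omega|<1$. Writing $s(z)=(t+t^{-1})/2$ thus defines a univalent map $\omega=f(t)$ of the unit disk into itself with $f(0)=0$.

Let $p=\sum_{n=0}^k\gamma_nT_n$. The number $a_{jl}$ is the coefficient of $\omega^{-l}$ in the Laurent series of $p\circ s$ at $\omega=0$. Integrating over a small circle gives
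\begin{equation}\label{eq:coef}
 l\,a_{jl}=\frac1{2\pi i}\oint\sum_{n=0}^k\gamma_n\frac{t^n+t^{-n}}2\,(f^l)'(t)\,\mathrm dt
 =\frac12\sum_{n=1}^kn\gamma_n\,[t^n]f(t)^l,
\end{equation}
where $[t^n]$ extracts a Taylor coefficient. Choose $|\theta_l|=1$ with $\theta_la_{jl}=|a_{jl}|$, and put $Y(\omega)=\sum_{l=1}^k\theta_l\omega^l$. Littlewood's subordination theorem \cite[Chapter~1]{Dur70} states that composition with a holomorphic self-map of the disk fixing $0$ does not increase the $H^2$ norm. Thus $\|Y\circ f\|_{H^2}\le\sqrt k$, and by the Cauchy--Schwarz inequality
\[
 \sum_{l=1}^kl\,|a_{jl}|=\frac12\sum_{n=1}^kn\gamma_n\,[t^n]Y(f(t))
 \le\frac{k^{3/2}}2\Big(\sum_{n=1}^k|\gamma_n|^2\Big)^{1/2}.
\]
By Parseval's identity, the last sum is at most $2\max_{[-1,1]}|p|^2$.
\end{proof}

\begin{remark}
For $k=1$, formula \eqref{eq:coef} and the Schwarz lemma show that the weights $w_j$ of $r_m^{(Z)}$ satisfy $|w_j|\le\frac12(1+\varepsilon_{2m})|\Im z_j|$. This is the upper bound in the approximate proportionality that was observed numerically in \cite{GPTV}.
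\end{remark}

The resulting method is as follows.

\medskip
\begin{enumerate}
\item For each pole $z_j$, independently, set $\mathbf y_{j0}=\mathbf y$. For $l=1,\ldots,k$, solve $(M-z_jI)\mathbf x=\mathbf y_{j,l-1}$ and set $\mathbf y_{jl}=\mathbf y_{j,l-1}+(z_j-\overline{z_j})\mathbf x$.
\item Form $\mathbf v_j=\sum_la_{jl}\mathbf y_{jl}$ locally.
\item Return $\mathbf v=a_0\mathbf y+\sum_j\mathbf v_j$.
\end{enumerate}
\medskip

Conjugate poles share a factorization, and for real data and real $p$ their vectors $\mathbf v_j$ are conjugate. In that case each of $m$ processors performs one factorization and exactly $k$ solves. Once $\mathbf y$ has been distributed, only Step~3 involves communication.

\begin{corollary}\label{cor:inexact}
Let $s$ and $p$ be as in Theorem~\ref{thm:pf}. Suppose that every solve in Step~1 has relative residual at most $\eta\le1/(4k)$ in the $B$-norm, and that the other operations are exact. Then
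\[
 \|\mathbf v-p(s(M))\mathbf y\|_B\le6\,m\,k^{3/2}\,\eta\,\max_{\Rh}|p\circ s|\;\|\mathbf y\|_B .
\]
In particular, let $k$ be odd, $s=s_{2m}$, and $p=(1+p_k)/2$. If the spectrum of $M$ lies in $\Sigma$ and $P$ is the spectral projector for $\Sigma_+$, then
\[
 \|\mathbf v-P\mathbf y\|_B\le\Big(\tfrac12E(2km,2m)+9\,m\,k^{3/2}\eta\Big)\|\mathbf y\|_B .
\]
\end{corollary}

\begin{proof}
Since $\|(M-z_jI)^{-1}\|_B\le1/|\Im z_j|$, we have
\[
 \|\mathbf y_{jl}-c_j(M)\mathbf y_{j,l-1}\|_B\le2\eta\|\mathbf y_{j,l-1}\|_B .
\]
As $c_j(M)$ is unitary, induction gives
\[
 \|\mathbf y_{jl}-c_j(M)^l\mathbf y\|_B\le\big((1+2\eta)^l-1\big)\|\mathbf y\|_B\le4l\eta\|\mathbf y\|_B .
\]
Multiply by $|a_{jl}|$, sum, and use Theorem~\ref{thm:pf} together with $4\sqrt2<6$. The second estimate follows from Theorem~\ref{thm:main}, which also gives $\max_{\Rh}|p\circ s|\le3/2$.
\end{proof}

By Section~\ref{sec:cost} and Remark~\ref{rem:krylov}, for real data the term $\frac12E(2km,2m)$ is the least worst-case error of any scheme with $m$ factorizations and $km$ solves at shifts fixed in advance, however much it communicates. The amplification of the residuals does not depend on $G$, although a given residual can be harder to achieve when a pole is close to the spectrum.

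\section*{Summary and future work}

We have solved Zolotarev's sign problem for real rational functions with $d$ distinct poles when the degree bound is an odd multiple of $d$. We have solved his ratio problem for $m$ shifts when the degree bound is any multiple of $m$. In both cases the optimum is attained by a polynomial in a classical Zolotarev function, so an equal division of the solves among the factorizations is optimal. For even $d$, the optimal sign approximant can be applied with one global summation and with a gap-independent sensitivity to the residuals of the solves.

Several questions remain. For other degrees, $E(n,d)$ lies between the values at the neighbouring odd multiples of $d$. Lemma~\ref{lem:surface} reduces its exact determination to finitely many arrangements of tongues, but we do not know which one is best. Our lower bounds do not cover shifts that are adapted to the matrix during the run, and Theorem~\ref{thm:main} does not cover complex filters whose poles lack conjugate symmetry. We have not tested the method of Section~\ref{sec:load} numerically.

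\end{document}
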